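# Which sets are angular spectra of convex cones?

Claude

*Autonomous unpublished manuscript*

**Abstract** The critical angles of a pair of closed convex cones in a Euclidean space form a closed subset of $[0,\pi]$, called the angular spectrum. We prove that a nonempty closed subset of $[0,\pi]$ is an angular spectrum, in some dimension, if and only if neither $0$ nor $\pi$ is an accumulation point of it. We then estimate the dimension required. In dimension $n$, a sequence of proper critical angles along which $\tan(\theta/2)$ grows by a factor of at least five at each step has at most $2n$ terms, whereas any $2n-2$ angles in $]0,\pi[$ can be prescribed. For a nonempty compact subset of $]0,\pi[$, the least dimension in which it is a set of proper critical angles is within an absolute factor of the length of its longest such sequence. Up to an additive error of five, this dimension is the least rank of a correlation kernel on the set that lies entrywise below an Ornstein–Uhlenbeck kernel. Angular spectra have measure zero up to dimension four and may contain intervals from dimension five on.

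**Keywords** Critical angle · Convex cone · Angular spectrum · Inverse problem · Spherical code

**Mathematics Subject Classification** 52A20 · 52A40 · 52C17 · 90C26

## 1 Introduction

Let $\mathbb X$ be a Euclidean space of dimension $n\ge2$ with unit sphere $S_{\mathbb X}$. We write $\mathcal C(\mathbb X)$ for the set of closed convex cones other than $\{0\}$ and $\mathbb X$, and $P^*$ for the positive dual cone of $P$. Seeger and Sossa (2016) introduced the following notion, which expresses stationarity in the problem of maximizing the angle between two cones.

**Definition 1.1** Let $P,Q\in\mathcal C(\mathbb X)$. A pair $(u,v)$ is *critical* for $(P,Q)$ if

$$u\in P\cap S_{\mathbb X},\quad v\in Q\cap S_{\mathbb X},\quad v-\langle u,v\rangle u\in P^*,\quad u-\langle u,v\rangle v\in Q^*. \tag{1}$$

The number $\arccos\langle u,v\rangle$ is then a *critical angle*. It is *proper* if it differs from $0$ and $\pi$. The *angular spectrum* $\Gamma(P,Q)$ is the set of all critical angles, and $\Gamma_{\rm pr}(P,Q)$ is the set of proper ones.

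The choice $P=Q$ gives the angular spectrum of a single cone, introduced by Iusem and Seeger (2005). Note that $0\in\Gamma(P,Q)$ if and only if $P\cap Q\ne\{0\}$, and $\pi\in\Gamma(P,Q)$ if and only if $P\cap-Q\neq\{0\}$. Enlarging the ambient space does not change the spectrum.

Seeger and Sossa observe that $\Gamma(P,Q)$ is nonempty and closed. They show that two subspaces have at most $n$ proper critical angles, and that two polyhedral cones have finitely many. On the other hand, Iusem and Seeger (2007) constructed a cone with uncountably many critical angles. We address the inverse problem: *which sets are angular spectra, and how many dimensions does a given set require?*

The answer is expressed in terms of the distance

$$\rho(\theta,\theta'):=\left|\log\frac{\tan(\theta/2)}{\tan(\theta'/2)}\right|=\left|\int_\theta^{\theta'}\frac{d\sigma}{\sin\sigma}\right|,$$

which makes $]0,\pi[$ isometric to the real line.

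**Definition 1.2** Let $A\subseteq\,]0,\pi[$ be nonempty.

(a) $A$ is *lacunary* if $\rho(\theta,\theta')\ge\log5$ for all distinct $\theta,\theta'\in A$. We denote by $N(A)$ the supremum of the cardinalities of the lacunary subsets of $A$.

(b) A *code* for $A$ in $\mathbb R^r$ is a family of unit vectors $(w_\theta)_{\theta\in A}$ such that
$$\langle w_\theta,w_{\theta'}\rangle\le e^{-\rho(\theta,\theta')}\quad\text{for all }\theta,\theta'\in A.$$
The *rank* $r(A)$ is the least $r$ for which a code exists.

(c) The *realization dimension* $d(A)$ is the least dimension of a space containing a pair $(P,Q)$ with $\Gamma_{\rm pr}(P,Q)=A$.

As usual, $\min\emptyset=\infty$. In the variable $\log\tan(\theta/2)$, the kernel $e^{-\rho}$ is the covariance of the Ornstein–Uhlenbeck process. No regularity of $\theta\mapsto w_\theta$ is required. The paper is organized as follows.

- Section 2 shows that the critical pairs of $(P,Q)$ produce a code for $\Gamma_{\rm pr}(P,Q)$.
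- Section 3 proves that $N(\Gamma_{\rm pr}(P,Q))\le2n$. Thus the linear bound for subspaces has a counterpart for arbitrary cones.
- Section 4 computes the spectrum of a cone and its mirror image. It follows that the bound $2n$ cannot be lowered below $2n-2$.
- Section 5 characterizes angular spectra, both for pairs and for single cones. It also proves that $N(A)/2\le d(A)\le c\,N(A)$ for every nonempty compact $A\subset\,]0,\pi[$, where $c$ is an absolute constant.
- Section 6 proves that $r(A)\le d(A)\le r(A)+5$ for the same sets.
- Section 7 deals with intervals of critical angles. They first occur in dimension five. Among widely separated pieces, a point costs $1/2$ of a dimension and a short interval costs $4/5$, up to a bounded total error.

### 1.1 Some related results

The closest Euclidean analogue of a critical angle is the length of a double normal of a convex body. Kuiper (1964) proved that these lengths form a null set up to dimension three and may fill an interval from dimension four on; see also Rivière et al. (2019). Theorem 7.1 is the conic version of his result. The fine structure of sets of critical values in a fixed dimension is studied by Bates and Norton (1996) for smooth functions, and by Rataj and Zajíček (2020) for planar distance functions. The nested cubes of Sect. 5 are a standard device in that subject, going back to Whitney (1935).

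Our main results concern the exact realization of a whole spectrum and the growth of the dimension that this requires. To our knowledge, these questions have not been considered for cones. The idea that critical points at very different distances point in nearly orthogonal or obtuse directions is due to Gromov (1981), in the setting of Riemannian distance functions. Here we combine it with a robust form of the bound of Rankin (1955), obtaining a linear count with a ratio independent of the dimension.

## 2 A comparison principle for critical pairs

Let $u,v$ be unit vectors forming an angle $\theta\in\,]0,\pi[$, and set

$$t=\tan(\theta/2),\qquad m=\frac{u+v}{\|u+v\|},\qquad w=\frac{u-v}{\|u-v\|}.$$

The vectors $m,w$ are orthonormal. The four vectors in (1) are positive multiples of $m+tw$, $m-tw$, $tm-w$ and $tm+w$, respectively. Hence (1) is equivalent to

$$m+tw\in P,\quad m-tw\in Q,\quad tm-w\in P^*,\quad tm+w\in Q^*. \tag{2}$$

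We call $(t,m,w)$ a *critical triple* if $t>0$, the vectors $m,w$ are orthonormal, and (2) holds.

**Proposition 2.1** *Any two critical triples $(t,m,w)$ and $(t',m',w')$ of $(P,Q)$ satisfy*

$$\big|\langle w,m'\rangle-tt'\langle m,w'\rangle\big|\le t\langle m,m'\rangle-t'\langle w,w'\rangle. \tag{3}$$

*Proof* By (2), both $\langle tm-w,m'+t'w'\rangle$ and $\langle tm+w,m'-t'w'\rangle$ are nonnegative. Expanding these products gives (3). □

**Corollary 2.2** *Let $P,Q\in\mathcal C(\mathbb X)$. Every nonempty $A\subseteq\Gamma_{\rm pr}(P,Q)$ satisfies $r(A)\le\dim\mathbb X$.*

*Proof* Choose one critical triple for each angle in $A$. By (3), $\langle w,w'\rangle\le t/t'$. By symmetry, $\langle w,w'\rangle\le t'/t$. So the vectors $w$ form a code. □

## 3 Counting lacunary critical angles

Rankin's bound says that $\mathbb R^r$ contains at most $2r$ unit vectors with pairwise nonpositive inner products. We need the same conclusion when some inner products are positive. The maximal cut argument below is classical, cf. Lovász (1966); it is also used for paving nonnegative matrices, cf. Berman et al. (1988).

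**Lemma 3.1** *Let $w_1,\dots,w_k$ be unit vectors in $\mathbb R^r$ such that*
$$\sum_{j\ne i}\max\{\langle w_i,w_j\rangle,0\}<\tfrac12\quad\text{for every }i.$$
*Then $k\le2r$.*

*Proof* Write the Gram matrix as $G=I+E-F$, where $E$ and $F$ are the entrywise positive and negative parts of $G-I$. The row sums of $E$ are less than $1/2$, so its eigenvalues are too. Since $G\succeq0$, the matrix $M:=E+F$ satisfies $M\preceq I+2E\prec2I$. By the Perron–Frobenius theorem, the spectral radius of $M$ is less than $2$. Hence
$$z:=\sum_{\ell\ge0}2^{-\ell-1}M^\ell\mathbf 1$$
is a positive vector with $Mz=2z-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Split $\{1,\dots,k\}$ into two classes so as to maximize the sum of $z_iM_{ij}z_j$ over the pairs lying in different classes. Moving one index cannot increase this sum. Therefore, if $J$ is either class and $i\in J$,
$$\sum_{j\in J\setminus\{i\}}|G_{ij}|z_j\le\tfrac12(Mz)_i<z_i .$$
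Thus $(G_{ij}z_j)_{i,j\in J}$ is strictly diagonally dominant, and the vectors $(w_i)_{i\in J}$ are linearly independent. Each class therefore has at most $r$ elements. □

**Theorem 3.2** *One has $N(A)\le2r(A)$ for every nonempty $A\subseteq\,]0,\pi[$. If $P,Q\in\mathcal C(\mathbb X)$ and $\dim\mathbb X=n$, then:*

(a) *$(P,Q)$ has at most $2n$ proper critical angles forming a lacunary set.*

(b) *$\Gamma_{\rm pr}(P,Q)$ is compact and can be covered by $2n$ intervals of $\rho$-length $\log5$.*

*Proof* Let $\theta_1<\dots<\theta_k$ form a lacunary subset of $A$. Any code satisfies $\langle w_{\theta_i},w_{\theta_j}\rangle\le5^{-|i-j|}$, and
$$\sum_{j\neq i}5^{-|i-j|}<2\sum_{\ell\ge1}5^{-\ell}=\tfrac12.$$
Lemma 3.1 gives $k\le2r(A)$, and Corollary 2.2 gives (a).

By (a), the set $\Gamma_{\rm pr}(P,Q)$ is bounded for $\rho$. It is closed in $]0,\pi[$, hence compact. Finally, any nonempty compact $A\subset\,]0,\pi[$ is covered by $N(A)$ intervals of $\rho$-length $\log5$. Indeed, start each interval at the least point not yet covered; the starting points form a lacunary set. □

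In particular, $0$ and $\pi$ are never accumulation points of an angular spectrum. For a single pointed cone with nonempty interior, this also follows from the duality theorem of Iusem and Seeger (2009).

## 4 Critical angles in a mirror pair of cones

To a nonempty closed convex set $C\subseteq\mathbb R^r$ we associate the cone

$$P_C:=\operatorname{cl}\{\lambda(1,x):\lambda\ge0,\ x\in C\}\in\mathcal C(\mathbb R^{1+r}).$$

A nonzero point $x\in C$ is called a *foot* of $C$ if $\langle x,y\rangle\le\|x\|^2$ for all $y\in C$. Let $\Sigma(C)$ be the set of norms of the feet.

**Theorem 4.1** *For every nonempty closed convex set $C\subseteq\mathbb R^r$,*
$$\Gamma_{\rm pr}(P_C,P_{-C})=\{2\arctan t:t\in\Sigma(C)\}.$$
*The angle $0$ is critical if and only if $C$ contains the origin or a line. The angle $\pi$ is critical if and only if $C$ is unbounded.*

*Proof* The reflection $R(s,x)=(s,-x)$ exchanges $P_C$ and $P_{-C}$. Hence, if $(t,m,w)$ is a critical triple, so is $(t,Rm,-Rw)$. Let $m_0,w_0$ be the first coordinates of $m,w$. For these two triples, (3) reads
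$$2(1+t^2)|m_0w_0|\le2t\,(m_0^2+w_0^2-1).$$
Bessel's inequality gives $m_0^2+w_0^2\le1$. Therefore $m_0^2+w_0^2=1$ and $m_0w_0=0$. The vectors $m\pm tw$ have nonnegative first coordinates, so $m_0=1$ and $w_0=0$.

Thus $m=(1,0)$ and $w=(0,\xi)$ with $\|\xi\|=1$. For triples of this form, (2) says that $t\xi\in C$ and that $\langle\xi,y\rangle\le t$ for all $y\in C$. This means precisely that $t\xi$ is a foot.

The sections of $P_C$ at heights $1$ and $0$ are $C$ and its recession cone. The two assertions on improper angles follow by inspecting $P_C\cap P_{-C}$ and $P_C\cap-P_{-C}$. □

Call $g:\mathbb R^r\to\mathbb R$ *admissible* if it is convex, continuously differentiable, positively homogeneous of degree two, and positive away from the origin. Put
$$\Lambda(g):=\{\lambda:\nabla g(x)=2\lambda x\text{ for some }x\ne0\}.$$
By Euler's identity, $\Lambda(g)$ is the set of critical values of $g$ on the unit sphere.

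**Proposition 4.2** *Let $g,g_1,\dots,g_k$ be admissible.*

(a) $\Sigma(\{g\le1\})=\{\lambda^{-1/2}:\lambda\in\Lambda(g)\}$.

(b) *The function $(x_1,\dots,x_k)\mapsto\sum_ig_i(x_i)$ is admissible, and its set $\Lambda$ is $\bigcup_i\Lambda(g_i)$.*

*Proof* A point $x$ is a foot of $\{g\le1\}$ if and only if $g(x)=1$ and $\nabla g(x)=2\lambda x$ for some $\lambda>0$. In that case $\lambda\|x\|^2=1$, which proves (a). For (b), the equation defining $\Lambda$ splits into the equations $\nabla g_i(x_i)=2\lambda x_i$, each of which holds trivially when $x_i=0$. □

**Corollary 4.3** *If $A\subset\,]0,\pi[$ has $k\geq1$ elements, then $d(A)\le\lceil k/2\rceil+1$. If $A$ is moreover lacunary, then $d(A)\ge\lceil k/2\rceil$.*

*Proof* The function equal to $s^2/a^2$ for $s\ge0$ and to $s^2/b^2$ for $s\le0$ is admissible on $\mathbb R$, with $\Lambda=\{a^{-2},b^{-2}\}$. Add $\lceil k/2\rceil$ such functions in separate variables, and apply Proposition 4.2 and Theorem 4.1. The lower bound is Theorem 3.2(a). □

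## 5 Characterization of angular spectra

To each word $\omega$ of length $k$ over $\{0,\dots,63\}$ we attach two sets.

- The closed interval $I_\omega\subseteq[0,1]$, of length $64^{-k}$, consists of the numbers having a base $64$ expansion that begins with $\omega$.
- The closed cube $D_\omega\subseteq[0,1]^3$, of side $8^{-k}$, is defined recursively. Start with $D_\emptyset=[0,1]^3$. Cut $D_\omega$ into $64$ congruent cubic cells, and let $D_{\omega i}$ be concentric with the $i$th cell and of half its side.

Each point of the compact set $Z:=\bigcap_k\bigcup_{|\omega|=k}D_\omega$ determines an infinite word. Reading that word in base $64$ defines a surjection $\varphi:Z\to[0,1]$. If the words of $z$ and $z'$ first differ at position $k$, then $\|z-z'\|\ge8^{-k}$ and $|\varphi(z)-\varphi(z')|\le64^{1-k}$. Hence

$$|\varphi(z)-\varphi(z')|\le64\,\|z-z'\|^2\quad\text{for all }z,z'\in Z. \tag{4}$$

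**Lemma 5.1** *There is an absolute constant $\varepsilon_0>0$ with the following property. Every nonempty compact $\Lambda\subset\,]0,\infty[$ with $\max\Lambda\le(1+\varepsilon_0)\min\Lambda$ equals $\Lambda(g)$ for some even admissible function $g$ on $\mathbb R^4$.*

*Proof* Let $S\subseteq[0,1]$ be nonempty and compact. We first construct a function on $\mathbb R^3$ whose set of critical values is $S$.

Fix a smooth even function $\psi$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty[$, and has negative derivative on $]1/2,1[$. The function $\Psi(x)=\psi(x_1)\psi(x_2)\psi(x_3)$ has nonzero gradient wherever $0<\Psi<1$. For a word $\omega$ of length $k\ge1$, set $\Psi_\omega(x)=\Psi(8^k(x-c_\omega))$, where $c_\omega$ is the center of $D_\omega$. This function equals $1$ on $D_\omega$ and vanishes outside the corresponding cell. The open sets $U_\omega=\{0<\Psi_\omega<1\}$ are pairwise disjoint, and the derivatives of $\Psi_\omega$ vanish outside $U_\omega$.

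Call $\omega$ *active* if $I_\omega$ meets $S$, and in that case choose $a_\omega\in I_\omega\cap S$. Let $\omega^-$ be $\omega$ without its last letter. Define
$$f:=a_\emptyset+\sum_{\omega\ne\emptyset\ \text{active}}(a_\omega-a_{\omega^-})\Psi_\omega .$$
We have $|a_\omega-a_{\omega^-}|\le64^{1-|\omega|}$. So the series and the series of gradients converge uniformly, and the Hessians of the partial sums are bounded by $64\sup\|\nabla^2\Psi\|$. Thus $0\le f\le1$, the function $f$ is constant outside $[0,1]^3$, and $\nabla f$ is Lipschitz with an absolute constant.

On $U_\omega$, with $\omega$ active, $f=a_{\omega^-}+(a_\omega-a_{\omega^-})\Psi_\omega$. A critical point there forces $a_\omega=a_{\omega^-}$, and its value lies in $S$. At any point outside these sets, $\nabla f$ vanishes and the series telescopes. The value is then some $a_\omega$ or a limit of such numbers, so it lies in $S$. Conversely, if $z\in Z$ and $\varphi(z)\in S$, then $z$ is critical and $f(z)=\varphi(z)$. Hence the set of critical values of $f$ is $S$.

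For $x=(x',x_4)\in\mathbb R^4$, put $h(x)=\|x\|^2f(x'/x_4)$ if $x_4\ne0$, and $h(x)=a_\emptyset\|x\|^2$ otherwise. The function $h$ is even, nonnegative and homogeneous of degree two. It equals $a_\emptyset\|x\|^2$ wherever $\|x'\|>\sqrt3\,|x_4|$. Its gradient is therefore Lipschitz on the unit sphere, and by homogeneity on $\mathbb R^4$, with an absolute constant $c_0\geq 1$.

Take $\varepsilon_0=1/c_0$. Then $g=\|\cdot\|^2+\varepsilon_0h$ has a monotone gradient, so it is admissible, and $\Lambda(g)=1+\varepsilon_0S$. Multiplying $g$ by a positive constant completes the proof. □

Put $\delta_0:=\frac12\log(1+\varepsilon_0)$.

**Theorem 5.2** *Let $A\subset\,]0,\pi[$ be the union of $k\geq 1$ nonempty compact sets of $\rho$-diameter at most $\delta_0$. Then there is a pointed cone $K\in\mathcal C(\mathbb R^{4k+1})$, with nonempty interior, such that $\Gamma(K,K)=A\cup\{0\}$. Consequently, there is an absolute constant $c$ such that*
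$$\tfrac12N(A)\le d(A)\le c\,N(A)$$
*for every nonempty compact $A\subset\,]0,\pi[$.*

*Proof* Lemma 5.1 and Proposition 4.2(b) provide an even admissible $g$ on $\mathbb R^{4k}$ with $\Lambda(g)=\{\cot^2(\theta/2):\theta\in A\}$. The convex body $C=\{g\le1\}$ satisfies $C=-C$. By Proposition 4.2(a) and Theorem 4.1, the cone $K=P_C$ has the required spectrum.

A nonempty compact set $A$ is covered by $N(A)$ intervals of $\rho$-length $\log5$, so one may take $k\le\lceil\delta_0^{-1}\log5\rceil N(A)$. The lower bound is Theorem 3.2(a). □

We can now answer the first half of our question.

**Theorem 5.3** *For $A\subseteq[0,\pi]$, the following conditions are equivalent:*

(a) *$A=\Gamma(P,Q)$ for some Euclidean space $\mathbb X$ and some $P,Q\in\mathcal C(\mathbb X)$.*

(b) *$A$ is nonempty and closed, and neither $0$ nor $\pi$ is an accumulation point of $A$.*

*When they hold, one can take $P=Q$ if and only if $0\in A$.*

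*Proof* The implication (a) ⇒ (b) follows from Theorem 3.2(b), and $0$ is always a critical angle when $P=Q$.

Assume (b). The set $T=\{\tan(\theta/2):\theta\in A,\ 0<\theta<\pi\}$ is compact. If it is empty, the spectra $\{0\}$, $\{0,\pi\}$ and $\{\pi\}$ are obtained from Theorem 4.1 with $C=\{0\}$, $C=\mathbb R$ and $C=[1,\infty[$. Suppose that $T\ne\emptyset$.

If $0\in A$, let $C$ be the symmetric body with $\Sigma(C)=T$ constructed in Theorem 5.2. Use $C$ when $\pi\notin A$, and $C\times\mathbb R$ when $\pi\in A$. Both sets are symmetric and have the same set $\Sigma$.

If $0\notin A$, put $a=\min T$. By Lemma 5.1 and Proposition 4.2(b), there is an admissible $g$ with
$$\Lambda(g)=\left\{\frac{3a^2/4}{t^2-a^2/4}:t\in T\right\}\subset\,]0,1].$$
Consider the convex body
$$C=\{(x,s):g(x)+s^2\le a^2,\ s\ge a/2\},$$
which does not contain the origin. Slater's condition holds. Hence a point $(x,s)\in C$ is a foot if and only if
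$$x=\tfrac\mu2\nabla g(x),\qquad s=\mu s-\nu$$
for some multipliers $\mu,\nu\ge0$ complementary to the two constraints. The second equation gives $\mu\ge1$, so $g(x)+s^2=a^2$. The first gives $\|x\|^2=\mu g(x)$.

If $\nu=0$, then $\mu=1$ and the foot has norm $a$. If $\nu>0$, then $s=a/2$, $g(x)=3a^2/4$ and $1/\mu\in\Lambda(g)$, so the norm of the foot belongs to $T$. Conversely, given $\lambda\in\Lambda(g)$, choose $x$ with $\nabla g(x)=2\lambda x$ and $g(x)=3a^2/4$. Then $(x,a/2)$ is a foot, with $\mu=1/\lambda$ and $\nu=(\mu-1)a/2\geq0$. This shows that $\Sigma(C)=T$.

Finally, use $C$ when $\pi\notin A$, and $C\times\mathbb R_+$ when $\pi\in A$. These sets again have the same set $\Sigma$, and neither contains the origin or a line. □

## 6 The realization dimension up to an additive constant

It is easy to turn a code into a pair of cones whose spectrum *contains* $A$. Removing the unwanted angles is more delicate, because prescribed feet may force others. For instance, if $e_1$, $e_2$ and $e_1+e_2\pm e_3$ are feet of a convex set, then so is $e_1+e_2$. The next theorem shows that four extra dimensions suffice, however large the code is.

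**Theorem 6.1** *Let $A\subset\,]0,\pi[$ be nonempty and compact. Then $A$ is contained in the angular spectrum of a pair of cones in dimension $r(A)+1$, and*
$$r(A)\le d(A)\le r(A)+5.$$

*Proof* The lower bound is Corollary 2.2, and $r:=r(A)$ is finite by Theorem 5.2. Put $T=\{\tan(\theta/2):\theta\in A\}$. Take a code for $A$ in $\mathbb R^r$, and let $X$ be the closure of $\{\tan(\theta/2)w_\theta:\theta\in A\}$. Then $X$ is compact, its set of norms is $T$, and

$$\langle x,x'\rangle\le\min\{\|x\|^2,\|x'\|^2\}\quad\text{for all }x,x'\in X. \tag{5}$$

Every point of $X$ is thus a foot of the convex hull $\operatorname{co}X$. Theorem 4.1 gives the first assertion.

*Step 1. Three extra coordinates make (5) strict.* Put $a=\min T$ and $\ell=1/1536$, and choose an integer $J\geq0$ with $ae^{\ell(J+1)}\ge\max T$. Let $Y$ be the set of pairs
$$(t,y)=\big(a\,e^{\ell(j+\varphi(z))},\ 4^{-j-1}a\,(z+\mathbf 1)\big),\qquad 0\le j\le J,\quad z\in Z.$$
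The set $Y$ is compact, every $t\in T$ occurs as a first component, and always $0<\|y\|<a$. We claim that

$$\|y-y'\|^2>\Big(1-\frac{s^2}{t^2}\Big)\|y'\|^2\quad\text{if }(s,y),(t,y')\in Y\text{ and }s<t. \tag{6}$$

Let $(j,z)$ and $(j',z')$ be the parameters of the two pairs. Since $s<t$, we have $j\le j'$. If $j<j'$, the bounds $\sqrt3\le\|z+\mathbf 1\|\le2\sqrt3$ give $\|y\|\ge2\|y'\|$. Then $\|y-y'\|\geq\|y'\|$, and (6) follows. If $j=j'$, then (4) gives
$$1-\frac{s^2}{t^2}<2\log\frac ts\le128\,\ell\,\|z-z'\|^2.$$
Since $\|y'\|^2\|z-z'\|^2\le12\|y-y'\|^2$, we again obtain (6).

Now define
$$\widetilde X:=\Big\{\Big(\sqrt{1-\|y\|^2/t^2}\;x,\ y\Big):\ x\in X,\ (t,y)\in Y,\ \|x\|=t\Big\}\subset\mathbb R^{r+3}.$$
This set is compact, and its set of norms is $T$. Take two of its points, $p=(\lambda x,y)$ and $p'=(\lambda'x',y')$, with norms $s<t$. By (5) and (6),
$$\langle p,p'\rangle\le\frac{\lambda^2+\lambda'^2}{2}s^2+\langle y,y'\rangle
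=s^2-\frac12\Big[\|y-y'\|^2-\Big(1-\frac{s^2}{t^2}\Big)\|y'\|^2\Big]<s^2.$$
For distinct points of equal norm, the same strict inequality is automatic. Hence

$$\langle p,p'\rangle<\|p\|^2\quad\text{for all distinct }p,p'\in\widetilde X. \tag{7}$$

*Step 2. One more coordinate removes the unwanted feet.* Consider
$$C_-:=\operatorname{co}\widetilde X,\qquad C_+:=\{q\in\mathbb R^{r+3}:\langle p,q\rangle\le\|p\|^2\text{ for all }p\in\widetilde X\}.$$
By (7), $C_-\subseteq C_+$. The set
$$C:=\{(q,h):q\in C_+,\ h\ge\operatorname{dist}(q,C_-)\}\subset\mathbb R^{r+4}$$
is closed and convex. By the definition of $C_+$, each point $(p,0)$ with $p\in\widetilde X$ is a foot of $C$.

Conversely, let $(q,h)$ be a foot. Testing it against $(q,h+1)\in C$ gives $h\le0$. Thus $h=0$ and $q\in C_-\setminus\{0\}$. The set $C$ projects onto $C_+$, so $\langle q,q'\rangle\le\|q\|^2$ for all $q'\in C_+$. In particular, $(1+\varepsilon)q\notin C_+$ for every $\varepsilon>0$. By compactness, some $p\in\widetilde X$ satisfies $\langle p,q\rangle=\|p\|^2$. Since $q$ is a convex combination of points of $\widetilde X$, inequality (7) forces $q=p$.

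Therefore $\Sigma(C)=T$. By Theorem 4.1, the pair $(P_C,P_{-C})$ in $\mathbb R^{r+5}$ has proper spectrum $A$. □

As a consequence, proper critical angles can be deleted, translated for $\rho$, or brought closer together, at a cost of at most five dimensions.

**Corollary 6.2** *Let $(P,Q)$ be a pair of cones in dimension $n$, and let $f:\Gamma_{\rm pr}(P,Q)\to\,]0,\pi[$ be nonexpansive for $\rho$. Every nonempty compact subset $B$ of the range of $f$ satisfies $r(B)\le n$ and $d(B)\le n+5$.*

*Proof* Take the code given by Corollary 2.2, and assign to each point of $B$ the vector of one of its preimages. Since $f$ does not increase distances, this is a code for $B$. Apply Theorem 6.1. □

## 7 Intervals of critical angles

We first locate the dimension in which intervals appear.

**Theorem 7.1** *If $\dim\mathbb X\le4$ and $P,Q\in\mathcal C(\mathbb X)$, then $\Gamma(P,Q)$ has Lebesgue measure zero. In dimension five, every nonempty compact subset of $]0,\pi[$ of $\rho$-diameter at most $\delta_0$ is the proper spectrum of a single cone.*

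*Proof* The second assertion is Theorem 5.2 with $k=1$. For the first, we may assume that $\dim\mathbb X=4$.

Take two critical triples with angles $\theta,\theta'$ and $\varepsilon:=\|w-w'\|\le1/4$. Write
$$p=\langle m,m'\rangle,\quad q=\langle w,w'\rangle=1-\varepsilon^2/2,\quad a=\langle w,m'\rangle,\quad b=\langle m,w'\rangle.$$
Since $q\le e^{-\rho(\theta,\theta')}$, we have

$$|\theta-\theta'|\le\rho(\theta,\theta')\le-\log q\le\varepsilon^2. \tag{8}$$

In particular, $1/2\le t/t'\le2$, which implies $t+t'\le2(1+tt')$. Adding (3) to the inequality obtained by exchanging the triples gives
$$(1+tt')|a-b|\le(t+t')(p-q).$$
Hence $p\ge q$, that is, $\|m-m'\|\le\varepsilon$. It also follows that $|a-b|\le2(1-q)=\varepsilon^2$. Moreover, $|a+b|=|\langle w-w',m-m'\rangle|\le\varepsilon^2$. Therefore
$$|\langle m,w'-w\rangle|=|b|\le\varepsilon^2.$$

Divide the critical triples into finitely many classes, in each of which the vectors $w$ form a set of diameter at most $1/4$. Fix a triple $(\bar t,\bar m,\bar w)$ in one class. Any two triples of that class satisfy
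$$|\langle\bar m,w'-w\rangle|\le\varepsilon^2+\frac\varepsilon4\le\frac\varepsilon2,\qquad
|\langle\bar w,w'-w\rangle|=\Big|\Big\langle\bar w-\frac{w+w'}2,w'-w\Big\rangle\Big|\le\frac\varepsilon4.$$
Let $\Pi$ be the orthogonal projector onto the plane $\{\bar m,\bar w\}^\perp$. Then $\|\Pi w-\Pi w'\|^2\ge\varepsilon^2/2$, and (8) yields
$$|\theta-\theta'|\le2\|\Pi w-\Pi w'\|^2.$$

Thus $\theta$ is a function of $\Pi w$ on a bounded planar set, and its increments are at most quadratic. By Whitney's extension theorem (Stein 1970, Chap. VI, Theorem 4), it extends to a function on the plane whose gradient is Lipschitz and vanishes on that set. By Bates (1993), the critical values of a function on $\mathbb R^2$ with Lipschitz gradient form a null set. Each class therefore contributes a null set of angles. □

By Corollary 4.3, each point of a lacunary set costs half a dimension, up to a bounded total error. Short intervals have a different cost, which can also be computed.

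**Theorem 7.2** *Let $k\ge1$ and $0<\delta\le10^{-6}$. There is $\Delta=\Delta(k,\delta)$ with the following property. If $A$ is a union of $k$ closed intervals of $\rho$-length $\delta$, at mutual $\rho$-distances at least $\Delta$, then*
$$r(A)=\max\{4,\lceil4k/5\rceil\}.$$
*In particular, $4k/5\le d(A)\le4k/5+9$.*

*Proof* Put $r=\max\{4,\lceil4k/5\rceil\}$. Decompose $\mathbb R^r$ into $\lfloor r/4\rfloor$ orthogonal blocks of dimensions between $4$ and $7$, and inscribe a regular simplex in the unit sphere of each block. This produces $r+\lfloor r/4\rfloor\ge k$ vertices. Distinct vertices of one block have inner product at most $-1/7$.

Assign a different vertex $v$ to each interval, and identify $\mathbb R^3$ with a subspace of its block orthogonal to $v$. To the point of the interval at $\rho$-distance $\delta\tau$ from its left endpoint, assign
$$w=\sqrt{1-\|z/40\|^2}\;v+z/40,\qquad\text{where }z\in Z\text{ and }\varphi(z)=\tau.$$
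Within one interval, (4) gives $\|w-w'\|^2\ge2\rho(\theta,\theta')$. Hence $\langle w,w'\rangle\le1-\rho(\theta,\theta')\le e^{-\rho(\theta,\theta')}$. Since $\|w-v\|\le1/14$, vectors belonging to different intervals have nonpositive inner products. So $r(A)\le r$.

Suppose now that such unions have codes in $\mathbb R^{r'}$ for arbitrarily large $\Delta$. Parametrize each interval isometrically by $[0,\delta]$, and take a cluster point of these codes for pointwise convergence. We obtain $k$ codes for an interval of length $\delta$. Their convex conic hulls $K_1,\dots,K_k$ satisfy $\langle x,y\rangle\le0$ for $x\in K_i$, $y\in K_j$ and $i\ne j$. Each $K_i$ spans at least four dimensions. Otherwise Theorem 6.1 would put an interval in a spectrum in dimension four, contradicting Theorem 7.1.

Choose a nonzero $v_i$ in the relative interior of $K_i$, and join $i$ to $j$ when $\langle v_i,v_j\rangle<0$. A linear form that is nonpositive on a cone and vanishes at a relative interior point vanishes on the whole cone. Applying this twice shows that $\langle v_i,v_j\rangle=0$ implies $K_i\perp K_j$. Hence the cones in different components of the graph span orthogonal subspaces.

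Consider a component with $\kappa$ vertices, whose cones span a subspace of dimension $D\ge4$. The Gram matrix of its vectors $v_i$ is positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its kernel has dimension at most one. Thus $\kappa\le D+1\le5D/4$.

Summing over the components gives $k\le5r'/4$. Since also $r'\ge4$, we get $r'\ge r$. The estimate for $d(A)$ follows from Theorem 6.1. □

Long intervals obey a linear law. Let $L_n$ be the supremum of $\int_{\Gamma_{\rm pr}(P,Q)}d\theta/\sin\theta$ over all $P,Q\in\mathcal C(\mathbb R^n)$.

**Corollary 7.3** *There is a constant $\gamma\in\,]0,2\log5]$ such that $L_n\le\gamma n$ for all $n$, and*
$$\lim_{n\to\infty}\frac{L_n}{n}=\gamma,\qquad\lim_{\varepsilon\to0^+}\frac{d([\varepsilon,\pi-\varepsilon])}{\log(1/\varepsilon)}=\frac2\gamma.$$

*Proof* Let $R(L)$ be the rank of a closed interval of $\rho$-length $L$. This function is finite and nondecreasing. It is subadditive, because codes for two sets can be placed in orthogonal subspaces. Theorem 3.2 gives $R(L)\ge L/(2\log5)$. By Fekete's lemma, $R(L)/L$ converges to its infimum as $L\to\infty$. Call this infimum $1/\gamma$.

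Suppose that a proper spectrum $A$ in dimension $n$ has $\rho$-measure $L>0$. The map sending $\theta$ to the $\rho$-measure of $A\,\cap\,]0,\theta]$ is nonexpansive from $A$ onto $[0,L]$. Corollary 6.2 gives $R(L)\le n$, whence $L\le\gamma n$. Conversely, Theorem 6.1 gives $L_n\ge L$ whenever $R(L)\le n-1$. This proves the first limit.

The second limit follows from Theorem 6.1, since $[\varepsilon,\pi-\varepsilon]$ has $\rho$-length $2\log\cot(\varepsilon/2)$. □

*Remark 7.4* We have not determined $\gamma$, and we do not claim that the ratio $5$ in Theorem 3.2 or the additive constant $5$ in Theorem 6.1 is optimal. The largest size of a lacunary set of proper critical angles in dimension $n$ is $2n-2$, $2n-1$ or $2n$; our arguments do not decide which.

## References

Bates SM (1993) Toward a precise smoothness hypothesis in Sard's theorem. Proc Am Math Soc 117:279–283

Bates SM, Norton A (1996) On sets of critical values in the real line. Duke Math J 83:399–413

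Berman K, Halpern H, Kaftal V, Weiss G (1988) Matrix norm inequalities and the relative Dixmier property. Integral Equ Oper Theory 11:28–48

Gromov M (1981) Curvature, diameter and Betti numbers. Comment Math Helv 56:179–195

Iusem A, Seeger A (2005) On pairs of vectors achieving the maximal angle of a convex cone. Math Program 104:501–523

Iusem A, Seeger A (2007) On convex cones with infinitely many critical angles. Optimization 56:115–128

Iusem A, Seeger A (2009) Searching for critical angles in a convex cone. Math Program 120:3–25

Kuiper NH (1964) Double normals of convex bodies. Israel J Math 2:71–80

Lovász L (1966) On decomposition of graphs. Studia Sci Math Hungar 1:237–238

Rankin RA (1955) The closest packing of spherical caps in $n$ dimensions. Proc Glasgow Math Assoc 2:139–144

Rataj J, Zajíček L (2020) Smallness of the set of critical values of distance functions in two-dimensional Euclidean and Riemannian spaces. Mathematika 66; arXiv:1903.09492

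Rivière A, Rouyer J, Vîlcu C, Zamfirescu T (2019) Double normals of most convex bodies. Adv Math 343; arXiv:1804.07015

Seeger A, Sossa D (2016) Critical angles between two convex cones I. General theory. TOP 24:44–65

Stein EM (1970) Singular integrals and differentiability properties of functions. Princeton University Press, Princeton

Whitney H (1935) A function not constant on a connected set of critical points. Duke Math J 1:514–517
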